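\documentclass{article}
\usepackage[textwidth=375pt,top=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\renewcommand{\labelenumi}{\roman{enumi}.}
\newcommand{\Dist}{\operatorname{Dist}}

\title{A Short Proof that Total Consistent Preferences Admit Optimal Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns from preferences needs a well-defined optimum, whether or not
a reward function describes its goal. Cola\c{c}o Carr, Panangaden and Precup proved
that every total consistent preorder on trajectory distributions has a deterministic
optimal policy, and that one-step comparisons certify optimality. Their proof first
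extends the consistency axiom to arbitrary finite mixtures, and then uses this
extension twice in each step of a backward induction. We prove the full theorem with
no auxiliary lemma. A single chain of distributions joins the candidate policy to any
rival, and each link is the axiom applied to one of the assumed comparisons. Totality
is needed only to construct the candidate.
\end{abstract}

\section{Introduction}

In Learning from Preferential Feedback, a task is specified by saying which outcomes
are better than others. The Direct Preference Process of \citet{CPP} models such a
task by a relation on distributions over trajectories. Their main
result\footnote{Theorem 15. All numbering refers to the arXiv version of their paper.}
shows that dynamic programming remains valid when this relation is a total preorder
that is \emph{consistent}: a weak preference survives when both sides are mixed with
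the same third distribution.

Consistency, however, changes only one component of a mixture, while two policies may
differ in many places. The published proof closes this gap in two layers. An inductive
lemma shows that all components of a mixture may be changed together, and a second
induction carries comparisons between the two policies from the last time step back
to the first.

In this paper, we arrange for only one component to change at a time. The rival policy
acts until it draws a history-action pair that is not on a permitted list. That draw is
discarded and the candidate policy takes over. Lengthening the list by one pair changes
the outcome in exactly the way that the axiom describes.

\textbf{Contributions}
\begin{itemize}
\item We prove both parts of the theorem, for randomized and history-dependent
policies, with one chain of comparisons in place of the two inductions
(Section~\ref{sec:optimal}). The construction of the deterministic policy is the
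usual one. What is simplified is the proof that it is optimal.
\item We obtain from the same proof a characterization of optimal policies for
preferences that are not total (Corollary~\ref{cor:iff}).
\end{itemize}

\section{Related Work}
\label{sec:related}

Two lines of work lie behind the theorem and our proof. We do not rely on a result
from either.

\textbf{Ordinal Dynamic Programs.} Dynamic programming with preference orders goes
back to \citet{Mitten} and \citet{Sobel}. The model and theorem treated here are due
to \citet{CPP}, whose proof is the only one we know for the theorem as stated. Related
abstract theories assume monotonicity of a whole backup step. This is the case for
monadic backward induction \citep{BB} and for dynamic programs on partially ordered
sets \citep{SS}. To verify that assumption in a Direct Preference Process, one needs
the mixture lemma that we avoid.

\textbf{One-Step Deviations.} The second part of the theorem is a one-shot deviation
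principle \citep{Blackwell,OR}. Comparing two strategies through a sequence of hybrids
is a standard way to prove such principles. Hybrids that follow one policy and then
switch to another also prove the performance difference lemma \citep{KL,FR}, a version
of which is used for numerical pairwise preferences by \citet{CPPV}. We borrow this
idea. The usual hybrids change a whole time step or, at the finest, the whole action
distribution at one history. For an ordinal objective and a randomized rival, even the
latter change calls for a lemma on mixtures. Our modification is to decide on the
switch \emph{after} the rival has drawn its action, so that neighbouring hybrids differ
in a single action at a single history.

\section{Background}

Write $\Dist(X)$ for the probability distributions on a finite set $X$. We read
$A\preceq B$ as ``$A$ is no better than $B$''.

\begin{definition}
A \textbf{preorder} on $\Dist(X)$ is a reflexive and transitive relation $\preceq$.
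It is \textbf{total} if every two distributions are comparable. It is
\textbf{consistent} if, for all $A,B,C\in\Dist(X)$ and $p\in(0,1)$,
\begin{equation}
\label{eq:consistent}
A\preceq B\quad\Longrightarrow\quad pA+(1-p)C\;\preceq\;pB+(1-p)C.
\end{equation}
\end{definition}
Every preorder satisfies (\ref{eq:consistent}) at $p=0$ and $p=1$, so we may use it
for all $p\in[0,1]$.

\subsection{Agents and Environments}

Fix finite non-empty sets $\mathcal O$ of observations and $\mathcal A$ of actions,
and a horizon $T\in\mathbb N$. A \emph{history} of length $t\le T$ is a sequence
$h=(o_0,a_0,\dots,a_{t-1},o_t)$. It is a \emph{trajectory} if $t=T$ and is
\emph{non-terminal} otherwise. The set of trajectories is $\Omega$.

\begin{definition}
An \textbf{environment} $e$ specifies a distribution $\rho_0$ for the first
observation and, for each non-terminal history $h$ and action $a$, a distribution
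$\rho(\cdot\mid h,a)$ for the next one. A \textbf{policy} $\pi$ specifies an action
distribution $\pi(\cdot\mid h)$ at each history. It is \textbf{deterministic} if all
of these are point masses.
\end{definition}

\textbf{Induced Distributions.} When $\pi$ \emph{acts} at a non-terminal history $g$,
an action $a$ is drawn from $\pi(\cdot\mid g)$, an observation $o$ is drawn from
$\rho(\cdot\mid g,a)$, and both are appended to $g$. Every draw uses fresh randomness.
Let $D^\pi(h)$ be the distribution of the trajectory obtained when $\pi$ acts from $h$
to the end. For non-terminal $h$, define $D^\pi(h\cdot a)$ in the same way, with the
first action forced to be $a$. Conditioning on the first step recovers the recursion
by which \citet{CPP} define these distributions.

\textbf{Attainable Histories.} A history is \emph{attainable} if the environment gives
positive probability to each of its observations, given what precedes it. Let
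$\Omega^e$ be the set of attainable trajectories, and regard $\Dist(\Omega^e)$ as a
subset of $\Dist(\Omega)$. Attainability places no condition on actions. Hence an
interaction that starts at an attainable history ends in $\Omega^e$, however its
actions are chosen.

\section{The Direct Preference Process}

\begin{definition}[\citealp{CPP}]
A \textbf{Direct Preference Process} is a tuple
$(\mathcal O,\mathcal A,T,e,\preceq)$, where the first four entries are as above and
$\preceq$ is a binary relation on $\Dist(\Omega)$. A policy $\pi$ is \textbf{optimal}
if $D^\sigma(h)\preceq D^\pi(h)$ for all policies $\sigma$ and attainable histories
$h$.
\end{definition}

We call a pair $(g,a)$ a \emph{decision} if $g$ is an attainable non-terminal history
and $a$ is an action. There are finitely many decisions.

\section{Conditions for Optimal Policies}
\label{sec:optimal}

The following is the main theorem of \citet{CPP}, with totality assumed in part (i)
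only.

\begin{theorem}
\label{thm:main}
Consider a Direct Preference Process in which $\preceq$ restricts to a consistent
preorder on $\Dist(\Omega^e)$.
\begin{enumerate}
\item If this preorder is total, then some deterministic policy is optimal.
\item A policy $\pi$ is optimal provided that
\begin{equation}
\label{eq:onestep}
D^\pi(g\cdot a)\preceq D^\pi(g)\qquad\text{for every decision }(g,a).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (ii).} Fix a policy $\sigma$ and an attainable history $h$. List the
decisions as $(g_1,a_1),\dots,(g_N,a_N)$, shorter histories first. For $0\le k\le N$,
let $M_k\in\Dist(\Omega^e)$ be the distribution of the trajectory produced as follows.
\begin{quote}
\emph{Run $k$.} Start at $h$, and let $\sigma$ act for as long as the decisions it
draws are among the first $k$. The first time it draws any other decision $(g,a)$,
discard that draw and let $\pi$ act from $g$ to the end.
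\end{quote}
Then $M_0=D^\pi(h)$ and $M_N=D^\sigma(h)$.

Runs $k-1$ and $k$ proceed identically unless $\sigma$, while still in control, draws
$(g_k,a_k)$. If it does, run $k-1$ hands control to $\pi$ at $g_k$. Run $k$ plays $a_k$
and leaves all remaining actions to $\pi$, since decisions at longer histories come
later in the list. Let $p_k$ be the probability of this draw. Let
$C_k\in\Dist(\Omega^e)$ be the common trajectory distribution of the two runs given
that it does not occur, chosen arbitrarily if $p_k=1$. Then
\begin{equation}
\label{eq:link}
M_k\;=\;p_kD^\pi(g_k\cdot a_k)+(1-p_k)C_k
\;\preceq\;p_kD^\pi(g_k)+(1-p_k)C_k\;=\;M_{k-1},
\end{equation}
where the comparison is (\ref{eq:consistent}) applied to (\ref{eq:onestep}).
Therefore $D^\sigma(h)=M_N\preceq\dots\preceq M_0=D^\pi(h)$.

\emph{Part (i).} The distribution $D^\pi(g\cdot a)$ depends on $\pi$ only at
attainable histories longer than $g$. So we may define $\pi$ on the attainable
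non-terminal histories $g$, longest first, by playing an action $a$ for which
$D^\pi(g\cdot a)$ is greatest. One exists because $\mathcal A$ is finite and the
preorder is total. At all other histories, play any fixed action. Now $D^\pi(g)$ is a
greatest element of $\{D^\pi(g\cdot a):a\in\mathcal A\}$, so (\ref{eq:onestep}) holds
and part (ii) applies.
\end{proof}

This completes the proof, and the rest of the section is commentary. We first note that
condition (\ref{eq:onestep}) is also necessary.

\begin{corollary}
\label{cor:iff}
If $\preceq$ restricts to a consistent preorder on $\Dist(\Omega^e)$, total or not,
then the optimal policies are exactly those that satisfy (\ref{eq:onestep}).
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(ii). For necessity, let $\pi$ be optimal, and let
$\sigma$ play $a$ at $g$ and agree with $\pi$ elsewhere. Then
$D^\pi(g\cdot a)=D^\sigma(g)\preceq D^\pi(g)$.
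\end{proof}

\subsection{Comparison with Backward Induction}

The proof of part (ii) in \citet{CPP} has three ingredients that are not needed above.
\begin{itemize}
\item \emph{The mixture lemma.} Their Lemma 16 derives
$\sum_i\alpha_iA_i\preceq\sum_i\alpha_iB_i$ from the comparisons $A_i\preceq B_i$, by
an induction that exchanges one term at a time and renormalizes the others. It is
applied once over action-observation pairs and once over actions. In (\ref{eq:link}),
only mixtures of two terms are compared, and the randomness of the environment enters
through equalities alone.
\item \emph{The induction over time.} To compare two policies at $h$, their proof first
compares them at all longer histories. We compare them at $h$ only. Consistency is
applied to the hypotheses (\ref{eq:onestep}), once each, and never to a comparison that
had to be derived.
\item \emph{The best action.} Their induction step passes through a best action at each
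history, which uses totality. Our proof of part (ii) selects nothing.
\end{itemize}
The third ingredient can also be edited out of the original argument, so the removal of
totality is not special to our method. The saving lies in the first two: a lemma nested
inside an induction has become the single line (\ref{eq:link}).

\subsection{Connection to the Performance Difference Lemma}

The decisions leading to $g_k$ all precede $(g_k,a_k)$ in the list. Thus $p_k$ is just
the probability that $\sigma$, started at $h$, makes the decision $(g_k,a_k)$. Summing
the differences $M_k-M_{k-1}$ gives
\begin{equation}
\label{eq:pdl}
D^\sigma(h)-D^\pi(h)=\sum_{k=1}^N p_k\bigl(D^\pi(g_k\cdot a_k)-D^\pi(g_k)\bigr).
\end{equation}
Integrating a total reward against both sides yields the finite-horizon performance
difference lemma. For reward-based goals, this identity already proves part (ii). For
consistent preferences we need the intermediate distributions $M_k$ as well, because
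the difference of two distributions does not determine how they compare.

\begin{example}[Any Chance of Success]
Take $T=1$, one observation, and two actions, \emph{win} and \emph{lose}. Identify a
trajectory distribution with its probability $x\in[0,1]$ of winning, and let
$x\preceq y$ mean that $x>0$ implies $y>0$. This is a total preorder with two
indifference classes. It is consistent, since for $p\in(0,1)$ the number $px+(1-p)z$
is positive exactly when $x$ or $z$ is. Here $1\preceq\frac12$ holds and
$\frac12\preceq0$ fails, although the two pairs have the same difference.
\end{example}

In this example the uniformly random policy satisfies (\ref{eq:onestep}), even though it
sometimes plays a strictly inferior action. Part (ii) therefore covers more than the
policies that randomize among best actions.\footnote{The example also shows that the
``only if'' direction of Corollary 22 in \citet{CPP}, which confines optimal policies
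to best actions, needs more than a total consistent preorder. Their main theorem is
unaffected.}

\section{Conclusion}

We reproved the existence theorem and the optimality criterion for Direct Preference
Processes directly from the definitions. When a rival's decisions are permitted one at a
time, shortest first, each new permission is one instance of the consistency axiom, and
transitivity does the rest. The argument depends on the chain being finite. Extending it
to infinitely many observations or time steps would call for an assumption that lets
preferences pass to a limit.

\begin{thebibliography}{99}

\bibitem[Blackwell(1965)]{Blackwell}
D.~Blackwell. Discounted dynamic programming.
\emph{Annals of Mathematical Statistics}, 36(1):226--235, 1965.

\bibitem[Brede and Botta(2021)]{BB}
N.~Brede and N.~Botta. On the correctness of monadic backward induction.
\emph{Journal of Functional Programming}, 31, 2021. arXiv:2008.02143.

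\bibitem[Cola\c{c}o Carr et~al.(2024)]{CPP}
J.~Cola\c{c}o Carr, P.~Panangaden, and D.~Precup. Conditions on preference relations
that guarantee the existence of optimal policies. In \emph{Proceedings of AISTATS},
PMLR 238:3916--3924, 2024. arXiv:2311.01990.

\bibitem[Cola\c{c}o Carr et~al.(2026)]{CPPV}
J.~Cola\c{c}o Carr, P.~Panangaden, D.~Precup, and B.~Van Roy. Reinforcement learning
with pairwise preferences in long-term decision problems. arXiv:2606.00367, 2026.

\bibitem[Foster and Rakhlin(2023)]{FR}
D.~J. Foster and A.~Rakhlin. Foundations of reinforcement learning and interactive
decision making. arXiv:2312.16730, 2023.

\bibitem[Kakade and Langford(2002)]{KL}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning.
In \emph{Proceedings of ICML}, 2002.

\bibitem[Mitten(1974)]{Mitten}
L.~G. Mitten. Preference order dynamic programming.
\emph{Management Science}, 21(1):43--46, 1974.

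\bibitem[Osborne and Rubinstein(1994)]{OR}
M.~J. Osborne and A.~Rubinstein. \emph{A Course in Game Theory}. MIT Press, 1994.

\bibitem[Sargent and Stachurski(2023)]{SS}
T.~J. Sargent and J.~Stachurski. Dynamic programs on partially ordered sets.
arXiv:2308.02148, 2023.

\bibitem[Sobel(1975)]{Sobel}
M.~J. Sobel. Ordinal dynamic programming.
\emph{Management Science}, 21(9):967--975, 1975.

\end{thebibliography}
\end{document}
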